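\documentclass[12pt, leqno]{amsart}

\usepackage{amssymb, amsfonts, amsthm}

\def\pf{\mathop{\rm pf}\nolimits}
\def\wt{\mathop{\rm wt}\nolimits}
\def\Nm{\mathop{\rm Nm}\nolimits}
\def\diag{\mathop{\rm diag}\nolimits}
\def\CC{\mathbb{C}}
\def\cO{\mathcal{O}}
\def\cM{\mathcal{M}}
\def\cS{\mathcal{S}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\makeatletter
\let\c@equation\c@thm
\makeatother
\numberwithin{equation}{section}

\begin{document}

\title{Pfaffians and the cost of avoiding divisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\bf Abstract.}
Suppose that a $2n\times 2n$ skew-symmetric matrix is to be preprocessed so that its Pfaffian can be evaluated after a change of a fixed $2b\times 2b$ principal block. With divisions, $O(b^2)$ stored values suffice. We prove that without divisions exactly $2^{2b-1}$ are needed, over every field, once $n\geq 2^{33b^2}$. In the same range there is an exponential gap for two-party protocols with unlimited interaction.

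The same argument shows that divisions make formulas polynomially smaller. We construct complex polynomials which have formulas of size $s$ with a single division, while every division-free formula or branching program for them has at least $s^{1+c}$ leaves or edges. Here $c>0$ is a small absolute constant. We do not obtain a gap for the total size of unrestricted circuits.

\vspace{7pt}
{\bf Mathematics Subject Classification.} 15A15, 68Q17.

\vspace{7pt}
{\bf Keywords.}
Pfaffian,
Division-free algorithms,
Schur complement,
Formula size,
Lower bounds.

\vspace{15pt}

\section{Introduction}
\label{section-introduction}

Let $K$ be a field and let $A$ be the generic $2n\times 2n$ skew-symmetric matrix, with zero diagonal. Split $[1..2n]$ into $\gamma=[1..2n-2b]$ and the word $\beta$ of the remaining $2b\geq 2$ indices. For a subsequence $\alpha$ of $\beta$ of even length put
$$
  P_\alpha=\pf A[\gamma\alpha],
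$$
where $A[\gamma\alpha]$ is the principal submatrix indexed by the concatenation $\gamma\alpha$. We write $\varepsilon$ for the empty word. Let $Y$ be a second generic skew-symmetric matrix, which is zero outside the block $\beta\times\beta$. The formula for the Pfaffian of a sum \cite[Lemma 4.2]{stembridge} gives
\begin{equation}\label{equation-sum}
  \pf(A+Y)=\sum_\alpha\pm P_\alpha\cdot\pf Y[\beta\setminus\alpha].
\end{equation}
So the $2^{2b-1}$ polynomials $P_\alpha$ are, up to sign, the coefficients of $\pf(A+Y)$ with respect to $Y$. They are related by a classical identity.

\begin{theorem}[Tanner, see \cite{knuth}]\label{theorem-tanner}
  If $\alpha$ has length $2k\geq 2$ then
  $P_\varepsilon^{k-1}P_\alpha=\pf\,[P_{ij}]_{i,j\in\alpha}$.
\end{theorem}

Hence $\pf(A+Y)$ is a polynomial in $Y$ and in $\binom{2b}{2}+1$ rational functions of $A$, namely $P_\varepsilon$ and the entries $P_{ij}/P_\varepsilon$ of the Schur complement. We prove that for large $n$ no such compression is possible without divisions.

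\begin{theorem}\label{theorem-main}
  Let $K$ be any field and let $n\geq 2^{33b^2}$. If $\pf(A+Y)$ is a polynomial in the entries of $Y$ and in polynomials $h_1,\ldots,h_t\in K[A]$, then $t\geq 2^{2b-1}$.
\end{theorem}

By (\ref{equation-sum}) the bound is exact. Nothing is assumed about the degrees, the homogeneity or the cost of the $h_i$. In particular, a division-free straight-line program which may spend unlimited time on $A$ before it receives $Y$ still has to perform $2^{2b-2}$ operations afterwards, because an operation reads at most two stored values. With divisions, $O(b^3)$ operations suffice.

The proof also applies to a model without preprocessing. The {\em size} of a formula is the number of its leaves. A {\em branching program} is an acyclic directed graph with a source and a sink, whose edges are labelled by variables or constants. It computes the sum, over all paths from the source to the sink, of the products of the labels.

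\begin{theorem}\label{theorem-formula}
  There are a constant $c>0$, polynomials $F_m$ over $\CC$ and integers $s_m\to\infty$ with the following properties. The polynomial $F_m$ is the quotient of two division-free formulas of total size at most $s_m$. For large $m$, every division-free formula for $F_m$ has size at least $s_m^{1+c}$, and every branching program for $F_m$ has at least $s_m^{1+c}$ edges labelled by variables.
\end{theorem}

The polynomials $F_m$ are constructed explicitly in Section \ref{section-formula}. The value of $c$ given by the proof is small, and we have not tried to improve it. The gap cannot be more than polynomial: over $\CC$, divisions are removed from formulas at polynomial cost by balancing \cite{brent}, expanding in a power series \cite{strassen} and interpolating.

Finally, let $A'$ be a copy of $A$ in new variables, indexed by $\gamma'\beta$ with $\gamma'$ disjoint from $\gamma$. Let $A*A'$ be the sum of $A$ and $A'$, both extended by zeros to the index set $\gamma\gamma'\beta$. Two parties hold $A$ and $A'$. In a {\em division-free protocol} every message is a polynomial in the input of its sender and the earlier messages, and the last message is the output. If rational functions are allowed, then $\binom{2b}{2}+2$ messages compute $\pf(A*A')$, by Theorem \ref{theorem-tanner}.

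\begin{theorem}\label{theorem-protocol}
  Let $K$ be any field and let $n\geq 2^{33b^2}$. Every division-free protocol for $\pf(A*A')$ has at least $2^b$ messages.
\end{theorem}

Strassen \cite{strassen} showed that divisions can be eliminated at a cost polynomial in the degree of the output. Whether any loss is necessary has been tested mostly on determinants and Pfaffians. Bird \cite{bird} and Prze\'zdziecki \cite{przezdziecki} gave very simple division-free algorithms for them, which lose a factor of $n$. Recently Villard \cite{villard} computed the determinant without divisions in the time of matrix multiplication, so in this case there is no loss in the total number of operations.

In the other direction, Fomin, Grigoriev and Koshevoy \cite{fgk} proved that divisions help exponentially when subtraction is forbidden. For the evaluation of univariate polynomials, Ahle and Knudsen \cite{ahle} conjecture that everywhere defined preprocessing costs one more multiplication in even degrees at least six. With subtraction allowed, we know of no earlier polynomial gap for formulas, and no earlier exponential gap for preprocessing or communication. The usual tools in these models are the transcendence degree, used by Kalorkoti \cite{kalorkoti}, and the rank of the matrix of mixed second derivatives, used by Abelson \cite{abelson}; see \cite{grigoriev,blanc} for later work on algebraic communication. Both tools remain valid with divisions, so they cannot detect such gaps. Our method does not settle the question for the total size of unrestricted circuits.

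The proof replaces the transcendence degree of $K[h_1,\ldots,h_t]$ by the dimension of its tangent space at a suitable point. The point depends on the $h_i$. We choose it so that, along a test slice, the low order terms of all the $h_i$ are invariant under a one-dimensional torus. Forcing a symmetry by moving in a large family is an idea from topological Dvoretzky type theorems; see Dol'nikov and Karasev \cite{dolnikov}. We implement it by counting degrees modulo a prime. A related obstruction was used by Chen and Zhao \cite{chen} for homogeneous decompositions of the determinant.

\section{Proof of Theorem \ref{theorem-main}}
\label{section-proof}

The argument is used again later, so we give it with three positive integer parameters $m$, $l$ and $T$. The word $\beta$ has $m$ letters, we consider subsequences $\alpha$ of even length at most $2l$, and $T$ bounds the number of generators.

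{\bf The test matrix.} Let $d=4^lT$ and
$$
  W=\{jd^i\mid 0\leq i<l,\ 1\leq j\leq d\},\qquad r=|W|=l(d-1)+1.
$$
For $w\in W$ with $w<d^l$ let $w^+$ be the next element of $W$. Thus $(jd^i)^+=(j+1)d^i$ for $j<d$. Let $V=W\cup(-W)$, ordered as $1,-1,2,-2,\ldots,d^l,-d^l$ and regarded as disjoint from $\beta$.

Take variables $\tau$, $e_0$ and $e_{vc}$, for $v\in V$ and $c\in\beta$. Let $Z$ be the skew-symmetric matrix indexed by $V\beta$ whose nonzero entries above the diagonal are
$$
  Z_{-w,\,w^+}=\tau^{w^+-w},\qquad Z_{1,\,-d^l}=e_0,\qquad Z_{v,c}=e_{vc}.
$$
Put $Q_\alpha=\pf Z[V\alpha]$. We assign {\em weights}
$$
  \wt\tau=1,\qquad \wt e_0=1-d^l,\qquad \wt e_{vc}=v.
$$
If an index $v\in V$ has weight $v$ and the indices in $\beta$ have weight $0$, then the weight of an entry of $Z$ is the sum of the weights of its two indices. Therefore every $Q_\alpha$ is homogeneous of weight $0$.

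Let $D=2ld^l$. Let $\cM$ be the set of monomials of degree at most $D$ in $\tau$ and of total degree at most $2l$ in the variables $e$. Then
\begin{equation}\label{equation-monomials}
  2D<|\cM|\leq(D+1)(2rm+2)^{2l},
\end{equation}
and the weights of these monomials lie in $[-D,2D]$. We call a polynomial in $\tau$ and $e$ {\em balanced} if every monomial from $\cM$ which occurs in it has weight $0$.

{\bf Balanced polynomials.} For a field $L$ let
$$
  \Lambda=L[\tau,\eta_0,\ldots,\eta_{2l-1}]/(\tau^{D+1},\eta_0^2,\ldots,\eta_{2l-1}^2),
  \qquad J=\eta_0\Lambda.
$$
Note that $J^2=0$.

\begin{lemma}\label{lemma-tangent}
  Let $g_1,\ldots,g_t\in L[\tau,e]$ be balanced, with $t\leq T$. For every $\alpha$ of even length at most $2l$ there are an $L$-algebra homomorphism $\psi_\alpha\colon L[\tau,e]\to\Lambda$ and a linear map $\mu_\alpha\colon\Lambda\to L$, with $\mu_\alpha(1)=0$, such that
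  \begin{enumerate}
    \item[(a)] $\psi_\alpha(g_a)\in g_a(0)+J$ for all $a$,
    \item[(b)] $\mu_\alpha\psi_\alpha(Q_{\alpha'})$ is $1$ for $\alpha'=\alpha$ and $0$ otherwise.
  \end{enumerate}
  Moreover, $\psi_\alpha(e_0)=0$ if $\alpha\neq\varepsilon$.
\end{lemma}

\begin{proof}
We always send $\tau$ to $\tau$, and each variable $e$ into the ideal generated by the $\eta_i$. Then all monomials outside $\cM$ go to zero, so we may assume that the $g_a$ are homogeneous of weight $0$.

For $\alpha=\varepsilon$ send $e_0$ to $\eta_0$ and the $e_{vc}$ to $0$. Positive powers of $\tau$ have positive weight, which gives (a). We have $Q_\varepsilon=\pm e_0\tau^{d^l-1}$, and the other $Q_{\alpha'}$ go to zero. So we take for $\pm\mu_\varepsilon$ the coefficient of $\eta_0\tau^{d^l-1}$.

Now let $c_0,\ldots,c_{2k-1}$ be the letters of $\alpha$, in any order, with $1\leq k\leq l$. We will choose nonzero vectors $y_i=(y_{ij})\in L^{d-1}$ for $i\in[1..k-1]$. Let $j_i$ be the largest $j$ with $y_{ij}\neq 0$. Define $\psi_\alpha$ by
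\begin{align*}
  e_{-d^l,\,c_0}&\mapsto\eta_0, &
  e_{-jd^i,\,c_{2i}}&\mapsto y_{ij}\,\tau^{(j_i-j)d^i}\eta_{2i}\quad(1\leq j\leq j_i),\\
  e_{1,\,c_1}&\mapsto\eta_1, &
  e_{(j_i+1)d^i,\,c_{2i+1}}&\mapsto\eta_{2i+1},
\end{align*}
for $i\in[1..k-1]$, and send all other variables $e$ to $0$. This map preserves weights if we put
$$
  \wt\eta_0=-d^l,\quad \wt\eta_1=1,\quad
  \wt\eta_{2i}=-j_id^i,\quad \wt\eta_{2i+1}=(j_i+1)d^i.
$$
Write $\eta_I=\prod_{x\in I}\eta_x$ for $I\subseteq[0..2k-1]$. Then
$$
  \psi_\alpha(g_a)=\sum\big\{g_{aI}\,\tau^{-\wt\eta_I}\eta_I\mid\wt\eta_I\leq 0\big\},
$$
where $g_{aI}\in L$ is the coefficient of $\eta_I$ obtained when the same substitution is made in $g_a$ with $\tau=1$. For (a) we have to remove the terms with $I\neq\emptyset$ and $0\notin I$.

If the largest element of such an $I$ is odd, then $\eta_I$ has positive weight and the term is absent. This is clear for $I=\{1\}$, and for $\max I=2i+1\geq 3$ we have
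$$
  \wt\eta_I\geq(j_i+1)d^i-j_id^i-\sum_{1\leq i'<i}(d-1)d^{i'}>0.
$$
If $\max I=2i$, then $g_{aI}$ is a linear form in $y_i$ whose coefficients depend only on $y_1,\ldots,y_{i-1}$. There are at most $2^{2i-1}T<d-1$ such forms. We choose $y_1,y_2,\ldots$ in turn, each a nonzero solution of its equations. This proves (a).

The product $\eta_0\cdots\eta_{2k-1}$ has weight $-j$, where $j=d^l-1-\sum_{i=1}^{k-1}d^i$ lies in $[0..D]$. Consider the coefficient of $\tau^j\eta_0\cdots\eta_{2k-1}$ in $\psi_\alpha(Q_{\alpha'})$. A monomial of $Q_{\alpha'}$ contains one variable $e_{vc}$ for each $c\in\alpha'$ and none for other $c$. So this coefficient is zero for $\alpha'\neq\alpha$.

For $\alpha'=\alpha$ expand the Pfaffian as a sum over perfect matchings. In a nonzero term $c_0$ is matched to $-d^l$, $c_1$ to $1$, and $c_{2i+1}$ to $(j_id^i)^+$. The only partner left for $-j_id^i$ is then $c_{2i}$. The remaining indices have to be matched in the pairs $\{-w,w^+\}$. So there is exactly one term, and the coefficient is $\pm\prod_iy_{ij_i}\neq 0$. A scalar multiple of this coefficient map serves as $\mu_\alpha$.
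\end{proof}

{\bf Making polynomials balanced.} Let $p$ be the least prime greater than $T|\cM|$, and let $\lambda$ be a new variable. For a commutative $K[\lambda]$-algebra $S$ put
$$
  E_S=S[\theta]/(\theta^p-\lambda).
$$
Coordinates in $E_S$ refer to the basis $1,\theta,\ldots,\theta^{p-1}$. The norm $\Nm(x)\in S$ is the determinant of multiplication by $x$. Let $q=\sum_jq_j\theta^j$ have variable coordinates, and let
$$
  \cO=K(\lambda)[q_0,\ldots,q_{p-1},\Nm(q)^{-1}].
$$
Then $q$ is a unit of $E_\cO$. We give each $q_j$ weight $-1$ and the elements of $K(\lambda)$ weight $0$. Thus $\cO[\tau,e]$ is graded by weight, and the coordinates of $q^w$ have weight $-w$ for every integer $w$.

\begin{lemma}\label{lemma-balance}
  Let $g_1,\ldots,g_t\in\cO[\tau,e]$ be homogeneous of weight $0$, with $t\leq T$. There are a field $L\supseteq K(\lambda)$ and a $K(\lambda)$-algebra homomorphism $\phi\colon\cO\to L$ such that all $\phi(g_a)\in L[\tau,e]$ are balanced.
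\end{lemma}

\begin{proof}
Take a monomial from $\cM$ of weight $w\neq 0$. Its coefficient in $g_a$, if nonzero, is $f/\Nm(q)^j$, where $f$ is a form in the $q_i$ of degree $pj+w$. This degree is prime to $p$, since $|w|\leq 2D<p$. Altogether we obtain at most $p-1$ forms on $\mathbb{P}^{p-1}$.

Such forms have a common zero over an extension $L$ of $K(\lambda)$ of degree prime to $p$. This is classical (see \cite[Chapter 4]{pfister}), and we recall the reason. Let $X$ be an integral closed subscheme of positive dimension and of degree prime to $p$. Either $f$ vanishes on $X$, or it cuts out a cycle of degree $\deg X\cdot\deg f$ and of codimension one in $X$. Some component of this cycle has degree prime to $p$. Start from $\mathbb{P}^{p-1}$, use our forms one by one, and then use hyperplanes until a closed point is reached. Let $L$ be its residue field.

The polynomial $\theta^p-\lambda$ is irreducible over $K(\lambda)$, hence also over $L$. So $E_L$ is a field. The common zero is a nonzero element of $E_L$, and therefore its norm is nonzero. Evaluation at this element is the required $\phi$.
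\end{proof}

The two lemmas combine into the following criterion.

\begin{proposition}\label{proposition-criterion}
  Let $\cS$ be a set of at most $T$ subsequences of $\beta$, of even lengths at most $2l$. Let $R_\alpha\in K[x_1,\ldots,x_N]$ for $\alpha\in\cS$. Suppose that there are $\xi_1,\ldots,\xi_N\in\cO[\tau,e]$, homogeneous of weight $0$, with
  \begin{equation}\label{equation-criterion}
    R_\alpha(\xi)=\pm Q_\alpha\qquad\text{for all }\alpha\in\cS.
  \end{equation}
  Then every subalgebra of $K[x_1,\ldots,x_N]$ which contains all the $R_\alpha$ needs at least $|\cS|$ generators. If $\varepsilon\notin\cS$, we may put $e_0=0$ on the right of {\rm(\ref{equation-criterion})}.
\end{proposition}

\begin{proof}
Let $R_\alpha=H_\alpha(h_1,\ldots,h_t)$ for polynomials $H_\alpha$ over $K$. We may assume $t\leq T$. Apply Lemma \ref{lemma-balance} to the $h_a(\xi)$, and then Lemma \ref{lemma-tangent} to $g_a=\phi(h_a(\xi))$. We have $H_\alpha(g)=\pm Q_\alpha$. The point $o=(g_1(0),\ldots,g_t(0))$ is the same for all the maps $\psi_{\alpha'}$. Since $J^2=0$, Taylor's formula at $o$ gives
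$$
  \pm\mu_{\alpha'}\psi_{\alpha'}(Q_\alpha)=
  \sum_{a=1}^t\partial_aH_\alpha(o)\cdot\mu_{\alpha'}\psi_{\alpha'}(g_a).
$$
As a matrix indexed by $\alpha,\alpha'\in\cS$, the left side is diagonal and invertible, while the right side has rank at most $t$. The computation is unchanged if, in $Q_\alpha$, we put to zero variables which all the $\psi_{\alpha'}$ send to zero. This gives the last statement.
\end{proof}

{\bf Proof that the $P_\alpha$ satisfy (\ref{equation-criterion})}. Take $m=2b$, $l=b$ and $T=8^b$. Then $d=2^{5b}$, $r\leq 2^{6b-1}$, $D+1\leq 2^{7b^2}$ and $2rm+2\leq 2^{8b}$. By (\ref{equation-monomials}) and Bertrand's postulate, $p\leq 2^{26b^2+1}$. Hence $rp+b\leq 2^{33b^2}\leq n$. So we can divide $\gamma$ into blocks of $p$ indices, one for each $v\in V$, and a number of remaining pairs.

For $w\in W$ let $u_w\in\cO^p$ be the column of coordinates of $q^w$. Let $u_{-w}^{\mathsf T}$ be the first row of the matrix of multiplication by $q^{-w}$. Then $u_v$ has weight $-v$ for all $v\in V$, and $u_{-w}^{\mathsf T}u_w=1$. Let $U$ be the block diagonal matrix with blocks $u_v$, for $v\in V$, and the identity matrix on $\beta$, extended by zero rows at the remaining pairs. Put
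\begin{equation}\label{equation-xi}
  \Xi=\Xi_0+UZU^{\mathsf T}.
\end{equation}
Here $\Xi_0$ is the skew-symmetric matrix which has the block $I-u_wu_{-w}^{\mathsf T}$ in position $(w,-w)$ for each $w\in W$, has the entry $1$ on each remaining pair, and is otherwise zero above the diagonal. All entries of $\Xi_0$ and $\Xi$ have weight $0$.

We compute $P_\alpha(\Xi)$ over the field of fractions of $\cO$. Let $G_w$ be the matrix whose columns are $u_w$ and a basis of the kernel of $u_{-w}^{\mathsf T}$. Let $G_{-w}$ be the transpose of its inverse. Then $u_{-w}$ is the first column of $G_{-w}$, and
$$
  I-u_wu_{-w}^{\mathsf T}=G_w\diag(0,1,\ldots,1)\,G_{-w}^{\mathsf T}.
$$
Let $G$ be block diagonal, with blocks $G_v$ and the identity elsewhere. Then $\Xi=G\,\Xi'G^{\mathsf T}$, where $\Xi'$ is, up to a permutation of $\gamma$, the direct sum of $Z$ and of $2\times 2$ blocks with Pfaffian $1$. The matrix $G$ is the identity on $\beta$ and has determinant $1$. Therefore
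\begin{equation}\label{equation-pxi}
  P_\alpha(\Xi)=\pm Q_\alpha.
\end{equation}
Under the hypothesis of Theorem \ref{theorem-main} all $P_\alpha$ lie in $K[h_1,\ldots,h_t]$, by (\ref{equation-sum}). Proposition \ref{proposition-criterion} now gives $t\geq 2^{2b-1}$. \qed

\begin{remark}
The theorem fails unless $n$ is exponential in $b$. Let $B$ be a constant skew-symmetric matrix which is invertible on $\gamma$ and zero elsewhere. Then $\pf(A+Y)$ is the coefficient of $z^n$ in $\pf(B+zA+zY)$. The Pfaffian and the Schur complement of the block $\gamma$ of $B+zA$ are power series in $z$ with coefficients in $K[A]$. Their coefficients up to $z^n$ give $t=O(nb^2)$.
\end{remark}

\begin{remark}
For the determinant of a generic $n\times n$ matrix with a changing $b\times b$ corner, and $n\geq 2^{33b^2}$, the same proof shows that $\binom{2b}{b}$ polynomials are needed, against $b^2+1$ rational functions. Call the positive $v$ and half of $\beta$ rows, and call the other indices of $Z$ columns. Put $e_{vc}=0$ when $v$ and $c$ are of the same kind. Then $\Xi$ is bipartite, and the $P_\alpha(\Xi)$ with equally many rows and columns in $\alpha$ are minors, up to sign. In Lemma \ref{lemma-tangent} list such an $\alpha$ so that $c_0,c_2,\ldots$ are its rows. Then $\psi_\alpha$ sends the deleted variables to zero.
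\end{remark}

\section{Formulas and branching programs}
\label{section-formula}

We prove Theorem \ref{theorem-formula}. The $P_\alpha$ are not known to have small formulas, so we look for other polynomials which satisfy (\ref{equation-criterion}). In (\ref{equation-xi}) the element $q$ was recorded, up to a scalar, by the projections $u_wu_{-w}^{\mathsf T}$. Here it is recorded by an element of norm one, as in Hilbert's Theorem 90.

Let $K=\CC$, $m\geq 6$, $l=3$ and $T=\binom{m}{6}$. Let $\cS$ consist of the subsequences of $\beta$ of length $6$. The numbers $d$, $r$ and $p$ are bounded by a polynomial in $m$.

Let $z$ be a variable of weight $0$. Modify $Z$ by putting $e_0=0$ and $Z_{w,-w}=z$ for $w\in W$, and let $Q'_\alpha$ be the Pfaffian of the submatrix indexed by $V\alpha$. It has weight $0$, and at $z=0$ it becomes $Q_\alpha$ with $e_0=0$. The nonzero entries within $V$ now form a path, so $Q'_\varepsilon=z^r$. Theorem \ref{theorem-tanner} gives
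\begin{equation}\label{equation-tanner-z}
  \pf\,[Q'_{cc'}]_{c,c'\in\alpha}=z^{2r}Q'_\alpha\qquad\text{for }\alpha\in\cS.
\end{equation}
A union of disjoint paths has at most one perfect matching. Hence $Q'_{cc'}$ has at most $(2r)^2$ monomials, each of degree at most $d^3+r+2$.

{\bf The construction.} Let $x$ be an element with $p$ variable coordinates in the basis $1,\theta,\ldots,\theta^{p-1}$. Take one more such element $a_\chi$ for each of the variables $\chi\in\{\tau,e_{vc}\}$. Let $S$ be the polynomial ring over $\CC$ in $\lambda$ and all these coordinates, so that $x,a_\chi\in E_S$. Let $\sigma$ be the automorphism of $E_S$ over $S$ which multiplies $\theta$ by $\exp(2\pi i/p)$. Then $\Nm(x)=\prod_j\sigma^j(x)$, and $\Pi=\frac1p\sum_j\sigma^j$ is the projection of $E_S$ onto $S$. Put
$$
  \Delta=\Nm(x)-1.
$$
Below, $\equiv$ denotes congruence modulo $\Delta^{2r+1}E_S$.

Let $\rho(z)$ be the Taylor polynomial of degree $2r$ of $(1+z)^{-1/p}$. For $w\geq 1$ put
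$$
  \kappa_1=\rho(\Delta)\,x,\qquad
  \kappa_{-1}=\prod_{j=1}^{p-1}\sigma^j(\kappa_1),\qquad
  \kappa_{\pm w}=(\kappa_{\pm1})^w.
$$
Then $\kappa_1\kappa_{-1}=\Nm(\kappa_1)\equiv 1$. So $\kappa_w\equiv\kappa_1^w$ and $\Nm(\kappa_w)\equiv 1$ for all $w\neq 0$. Let $\kappa_w\sigma$ denote the operator $a\mapsto\kappa_w\sigma(a)$. For a variable $\chi$ of weight $w$ define
$$
  \tilde\chi=\frac1p\sum_{j=0}^{p-1}(\kappa_w\sigma)^j(a_\chi).
$$
The operator $(\kappa_w\sigma)^p$ is multiplication by $\Nm(\kappa_w)$. Therefore $\kappa_w\sigma(\tilde\chi)\equiv\tilde\chi$.

Let $f\mapsto\tilde f$ be the homomorphism $\CC[z,\tau,e_{vc}]\to E_S$ which sends $z$ to $\Delta$ and each $\chi$ to $\tilde\chi$. If $f$ has weight $0$, then the factors $\kappa_w$ cancel in each of its monomials. Hence $\sigma(\tilde f)\equiv\tilde f$, and so $\tilde f\equiv\Pi(\tilde f)$.

Let $\Gamma$ be the skew-symmetric $m\times m$ matrix over $S$ with entries $\Gamma_{cc'}=\Pi(\tilde Q'_{cc'})$. By (\ref{equation-tanner-z}),
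$$
  \pf\Gamma[\alpha]\equiv\Delta^{2r}\,\tilde Q'_\alpha\equiv\Delta^{2r}\,\Pi(\tilde Q'_\alpha)
  \qquad\text{for }\alpha\in\cS.
$$
Both ends lie in $S$, and $S\cap\Delta^{2r+1}E_S=\Delta^{2r+1}S$. Therefore
\begin{equation}\label{equation-r}
  R_\alpha=\pf\Gamma[\alpha]\,/\,\Delta^{2r}
\end{equation}
is a polynomial, and it is congruent to $\Pi(\tilde Q'_\alpha)$ modulo $\Delta$.

{\bf Proof that the $R_\alpha$ satisfy (\ref{equation-criterion}) with $e_0=0$}. Map $S$ to $\cO[\tau,e]$ by fixing $\lambda$ and substituting, coordinate by coordinate,
$$
  x\mapsto q/\sigma(q),\qquad a_\chi\mapsto\chi\,q^{\wt\chi}.
$$
All substituted elements have weight $0$. The norm of $q/\sigma(q)$ is $1$, so $\Delta$ goes to $0$ and $\kappa_w$ goes to $(q/\sigma(q))^w$. The operator $\kappa_w\sigma$ then fixes $q^w$, so $\tilde\chi$ goes to $\chi q^{\wt\chi}$. The powers of $q$ cancel in a polynomial of weight $0$. Thus $R_\alpha$ goes to the value of $Q'_\alpha$ at $z=0$, as required. By Proposition \ref{proposition-criterion},
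\begin{equation}\label{equation-generators}
  R_\alpha\in\CC[h_1,\ldots,h_t]\subseteq S\ \text{ for all }\alpha\in\cS
  \quad\Longrightarrow\quad t\geq\binom{m}{6}.
\end{equation}

{\bf The formula with a division.} We first check that $\Delta^{2r}$ and the $\Gamma_{cc'}$ have division-free formulas of size polynomial in $m$. Since $\lambda=\theta^p$, the ring $E_S$ is the polynomial ring in $\theta$ and the coordinates of $x$ and the $a_\chi$. Applying $\sigma$ only rescales $\theta$. The elements $\Delta$, $\kappa_1$, $\kappa_{-1}$, $\kappa_w$, $\tilde\chi$ and $\tilde Q'_{cc'}$ were defined in six stages. Each stage is a sum of polynomially many products of polynomially many variables, constants and conjugates of earlier elements. So all these elements have formulas of polynomial size in the variables of $E_S$.

Let $f=\sum_if_i\theta^i$ be one of them, where the $f_i$ do not involve $\theta$. Its degree is at most the size of its formula. By interpolation, each $f_i$ is a linear combination of polynomially many values of $f$ at complex numbers $\theta$. Therefore $\Pi(f)=\sum_if_{pi}\lambda^i$ has a formula of polynomial size in the variables of $S$. This applies to $\Gamma_{cc'}$ and to $\Delta=\Pi(\Delta)$.

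Fix an integer $\nu$, independent of $m$, such that $\Delta^{2r}$ and all $\Gamma_{cc'}$ have division-free formulas of size at most $C=m^\nu$. Let $Y$ now be the $6\times m$ matrix with entries
$$
  Y_{ic}=y_{ic1}+y_{ic2}+\cdots+y_{icC},
$$
where the $y_{icj}$ are new variables. Let $Y_\alpha$ be its submatrix with columns $\alpha$. Define
\begin{equation}\label{equation-f}
  F_m=\frac{\pf(Y\Gamma Y^{\mathsf T})}{\Delta^{2r}}
     =\sum\big\{\det Y_\alpha\cdot R_\alpha\mid\alpha\in\cS\big\}.
\end{equation}
The second equality follows from (\ref{equation-r}) and the minor summation formula \cite{ishikawa}. It shows that $F_m$ is a polynomial. An entry of $Y\Gamma Y^{\mathsf T}$ has a formula of size at most $3m^2C$, and a $6\times 6$ Pfaffian is a signed sum of $15$ products of three entries. So the numerator and the denominator in (\ref{equation-f}) have total size at most
$$
  s_m=136\,m^{\nu+2}.
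$$

{\bf The lower bound.} A division-free formula is turned into a branching program by connecting summands in parallel and factors in series. The edges labelled by variables correspond to the leaves labelled by variables. It is therefore enough to treat branching programs. We count edges block by block, following Nechiporuk \cite{nechiporuk} and Kalorkoti \cite{kalorkoti}; see Hrube\v{s} and Joglekar \cite{hrubes} for a similar quadratic count. Replacing a variable by a long sum of variables is a device of Andreev \cite{andreev}.

Take a branching program for $F_m$ and fix $j\in[1..C]$. Mark the edges labelled by the variables $y_{icj}$, and let $N_j$ be their number. Put $y_{icj'}=0$ for all $j'\neq j$. The marked edges cut every path from the source to the sink into unmarked segments. A segment starts at the source or at the head of a marked edge, and it ends at the tail of a marked edge or at the sink. For each such pair of vertices, sum the products of the labels over all unmarked paths between them, counting an empty path as $1$.

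We obtain at most $(N_j+1)^2$ elements of $S$. The algebra they generate contains all coefficients of the output with respect to the $y_{icj}$. By (\ref{equation-f}) these coefficients include all the $R_\alpha$. Now (\ref{equation-generators}) gives $(N_j+1)^2\geq\binom m6$, and hence
$$
  \sum_{j=1}^CN_j\geq C\left(\binom m6^{1/2}-1\right)=\Omega(m^{\nu+3}).
$$
For large $m$ this is at least $s_m^{1+c}$ with $c=1/(2\nu+4)$. \qed

\section{Two-party protocols}
\label{section-protocol}

We prove Theorem \ref{theorem-protocol}. The parameters are again $m=2b$, $l=b$ and $T=8^b$, and $\Xi$ is the matrix (\ref{equation-xi}). It becomes $\Xi_0$ when $\tau$ and all variables $e$ are put to zero. The formula for the Pfaffian of a sum gives
\begin{equation}\label{equation-glued}
  \pf(A*A')=\sum_\alpha\pm P_\alpha(A)\cdot P_{\beta\setminus\alpha}(A').
\end{equation}

Suppose that a division-free protocol has $t<2^b$ messages. The $j$-th message is $M_j=f_j(X,M_1,\ldots,M_{j-1})$, where $f_j$ is a polynomial and $X$ is $A$ or $A'$, according to the sender. Let $M_j^0\in\cO$ be the messages on the input $A=A'=\Xi_0$. They have weight $0$. Expand
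\begin{equation}\label{equation-taylor}
  f_j(\Xi,\,M_1^0+\delta_1,\ldots,M_{j-1}^0+\delta_{j-1})
\end{equation}
in powers of the $\delta_i$. The coefficients are elements of $\cO[\tau,e]$ of weight $0$. The terms of degree at most $2$, for all $j$ together, have at most $t^3\leq T$ coefficients. Apply Lemma \ref{lemma-balance} to these coefficients, and then Lemma \ref{lemma-tangent} to their images $g$ under $\phi$.

For a pair $\alpha$, $\alpha'$ we run the protocol over the ring $\Lambda\otimes_L\Lambda$, on the input
$$
  A=\psi_\alpha\phi(\Xi)\otimes 1,\qquad A'=1\otimes\psi_{\alpha'}\phi(\Xi).
$$
Apply $\mu_\alpha\otimes\mu_{\alpha'}$ to the output and call the result $\Omega_{\alpha\alpha'}$. By (\ref{equation-glued}), (\ref{equation-pxi}) and Lemma \ref{lemma-tangent}(b), it is $\pm1$ for $\alpha'=\beta\setminus\alpha$ and $0$ otherwise. So the matrix $[\Omega_{\alpha\alpha'}]$ has rank $2^{2b-1}$.

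We now bound this rank from above. The subspace
$$
  J_2=J\otimes 1+1\otimes J+J\otimes J
$$
is closed under multiplication, and $J_2^3=0$. We claim that $\delta_j=M_j-\phi(M_j^0)$ lies in $J_2$. If this holds for the earlier messages, then the terms of degree at least $3$ in (\ref{equation-taylor}) vanish. By Lemma \ref{lemma-tangent}(a) the other coefficients lie in $L+J_2$, and the constant part of the term of degree $0$ is $\phi(M_j^0)$. This proves the claim.

In the terms of degree $2$ we may replace the coefficients by their constant parts, again because $J_2^3=0$. It follows by induction that the output is a polynomial over $L$, the same for all $\alpha$ and $\alpha'$, in the elements
$$
  \big(\psi_\alpha(g)-g(0)\big)\otimes 1,\qquad
  1\otimes\big(\psi_{\alpha'}(g')-g'(0)\big).
$$
Here $g$ and $g'$ run over the coefficients of the terms of degree at most $1$ in the messages of the first and of the second party, respectively. A product of two elements of the same party is zero, and $\mu_\alpha(1)=\mu_{\alpha'}(1)=0$. Therefore
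$$
  \Omega_{\alpha\alpha'}=\sum_{g,g'}c_{gg'}\cdot
    \mu_\alpha\psi_\alpha(g)\cdot\mu_{\alpha'}\psi_{\alpha'}(g')
$$
with fixed $c_{gg'}\in L$. The $j$-th message contributes $j$ such coefficients, so one of the parties has at most $t(t+1)/4$ of them. The rank is thus at most $t^2/2<2^{2b-1}$, a contradiction. \qed

\end{document}
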